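# The cost of exact dynamic message passing for general models with unidirectional dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic message passing gives the exact marginals of unidirectional processes on trees. It has been conjectured that a model with $M$ transitions can be solved up to time $t$ with order $t^{2M-1}$ operations per node. We examine this conjecture for arbitrary local rules, not necessarily pairwise. We show that $t^{2M-1}$ is the worst-case *size* of an exact message that depends continuously on the parameters, while the cost of an *update* depends on the maximum degree $d$. We derive equations that use $t^{c_dM}$ operations per node up to logarithms, where $c_d=2+\lfloor (d-1)^2/4\rfloor/(d-1)$. For every $d\ge3$, the coefficient $c_d$ is optimal at large $M$ among computations without subtraction or division. If subtraction is allowed but the neighbors are combined in a fixed bracketing, as in the original closed-form equations, the coefficient of $M$ still exceeds $1+2d/9$. In both classes the conjectured bound already fails for three states: rumor spreading with a single threshold node requires $t^{\Omega(d)}$ operations. These bounds are unconditional. For unrestricted algorithms, an exponent independent of $d$ would allow cliques of every fixed size to be counted with one common exponent.

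## I. Introduction

Epidemics, rumors and magnetic avalanches are often modeled by processes in which a node never returns to a state it has left. A trajectory is then described by a few flipping times, and the cavity method becomes practical. Exact equations on trees were found for epidemics [2], for the zero-temperature random field Ising model (RFIM) [3] and for threshold models [4].

Lokhov, Mézard and Zdeborová [1] turned these examples into a general procedure, dynamic message passing (DMP). For models with one, two and three non-trivial transitions they obtained the costs $t$, $t^3$ and $t^5$. They conjectured the cost $t^{2M-1}$ for a general unidirectional model with $M$ such transitions, and asked whether it is minimal.

Their examples with several transitions are pairwise: each neighbor acts independently. Their framework also contains rules, such as that of the RFIM, in which neighbors act jointly. For general rules of this kind, direct summation over trajectories costs $t^{M(d+1)}$ at a node of degree $d$. Such degree-dependent exponents led Sun, Saad and Lokhov to use approximate equations for competing processes [5]. Matrix-product methods avoid them for special rules, at the price of truncation [6]. Goles *et al.* [7] gave algorithms with degree-dependent exponents for a model-checking problem on unidirectional ("freezing") networks, and proved hardness with respect to treewidth and alphabet size. These works do not determine the cost of marginals on trees.

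Here we separate the size of a message from the cost of computing it. The exponent $2M-1$ is exactly right for the size. For the cost, we reduce the coefficient of $M$ from $d+1$ to about $d/4$, and prove that the new value is optimal for sum-product computations at every degree $d\ge 3$. A second lower bound covers equations with subtractions, of the form used in [1]. All our examples contain a non-pairwise rule, so they do not contradict the equations derived there.

Section II defines the models and the classes of equations, and Section III gives the new equations. Sections IV and V contain the lower bounds for three states and for any number of states. All proofs are in the appendices.

## II. Dynamic belief propagation and its cost

Consider a tree with $N$ nodes and degrees at most $d$. Each node has $K=M+1$ states $0,\dots,M$, and the initial states are independent. Nodes are updated in parallel with probabilities $w_i(\sigma_i^{s+1}\mid\sigma_i^s,\sigma^s_{\partial i})$ that vanish when $\sigma_i^{s+1}<\sigma_i^s$. Rules may depend on the node and, as permitted in [1], may skip states.

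A trajectory up to the horizon $t$ is encoded by $\tau=(\tau_1,\dots,\tau_M)$. Here $\tau_a$ is the first time at which the state is at least $a$, or $t+1$ if there is none. The dynamic belief propagation equations [1,8] read

$$
m^{i\to j}(\tau^i\mid\tau^j)=\sum_{\{\tau^k\}_{k\in\partial i\setminus j}}W_i\prod_{k\in\partial i\setminus j}m^{k\to i}(\tau^k\mid\tau^i),
\qquad
W_i=P_i^0(\sigma_i^0)\prod_{s=0}^{t-1}w_i(\sigma_i^{s+1}\mid\sigma_i^s,\sigma^s_{\partial i}).
\tag{1}
$$

The message $m^{i\to j}$ is the law of the trajectory of $i$ when that of $j$ is imposed.

Throughout, $M$ and $d$ are fixed, and implicit constants may depend on them. In the lower bounds, a computation may be tailored to the tree, the rules and the horizon. It must only be exact for all initial probabilities. We use three notions.

**Exact messages.** Cut an edge $(ij)$, and let $p$ and $q$ be the initial probabilities on the sides of $i$ and $j$. An exact message of size $Q$ is a continuous map $p\mapsto\mu(p)\in\mathbb R^Q$ such that $\mu(p)$ and $q$ determine all marginals on the side of $j$ up to time $t$.

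**Sum-product schemes.** These are sequences of additions and multiplications of two numbers. The inputs are non-negative constants and all initial and transition probabilities, including complementary ones such as $1-p$. No locality is required. Evaluating (1) from the leaves inwards is an example.

**Bracketed schemes.** To compute a marginal at $i$, choose a rooted binary tree whose leaves are the neighbors of $i$. Each of its vertices carries a list of numbers.

- At a leaf $k$, the entries are arbitrary functions of the initial probabilities in the branch behind $k$.
- At an inner vertex, the entries are bilinear forms in the two lists below it. The coefficients may have either sign, and do not depend on the initial probabilities in the branches.

The marginal must be an entry of the root list. The number of operations is at least the length of the longest list.

The closed-form equations of [1] are bracketed. They write marginals as signed sums of products $\prod_k\chi^{k\to i}$, and the lists hold the partial products. The definition also allows fast bilinear algorithms for merging two groups of neighbors.

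## III. Equations for general unidirectional models

Write the flipping times of the neighbors of $i$ in binary. Their *shape* $\Gamma$ records their order and the lengths of their common prefixes. Within a shape, the times are parametrized by free bits $y$, and $\tau^k$ depends on a subset $Y_k$ of these bits.

For fixed $\tau^i$ and $\Gamma$, the kernel factorizes over the neighbors, whatever the rule. Equation (1) becomes

$$
m^{i\to j}(\tau^i\mid\tau^j)=\sum_\Gamma\ \sum_{y:\ \tau^j(y)=\tau^j}W^j_\Gamma(y_{Y_j})\prod_{k\in\partial i\setminus j}W^k_\Gamma(y_{Y_k})\,m^{k\to i}\big(\tau^k(y)\mid\tau^i\big).
\tag{2}
$$

The number of shapes is polylogarithmic in $t$. For each shape, the neighbors can be absorbed one at a time in a well-chosen order.

**Theorem 1.** *Let $M\ge1$, $d\ge2$ and*

$$
c_d=2+\frac{\lfloor (d-1)^2/4\rfloor}{d-1}.
$$

*For arbitrary unidirectional rules, even time-dependent ones, a sum-product scheme computes all single-node marginals up to time $t$ in $O\big(Nt^{c_dM}(\log t)^{dM}\big)$ operations.*

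The derivation is in Appendix A. Splitting order constraints by binary prefixes is a standard device for database joins [9]. The cost of contracting tables is known to be governed by line graphs [10,11], and the treewidth of the line graph of a complete graph was found by Harvey and Wood [12]. We add the factorization (2), and show that no pattern of shared bits is worse than the complete graph.

## IV. Unidirectional models with $K=3$ states

Consider rumor spreading among ignorants $S$, spreaders $I$ and stiflers $R$:

$$
S(i)+I(j)\xrightarrow{\lambda_{ji}}I(i)+I(j),\qquad
I(i)+I(j)\xrightarrow{\alpha_{ji}}R(i)+I(j),\qquad
I(i)+R(j)\xrightarrow{\beta_{ji}}R(i)+R(j).
$$

The last reaction is the spreader–stifler contact mentioned in [1], here given its own probability. One node, the *hub*, follows instead the rule of the ferromagnetic RFIM. It passes from $S$ to $I$ one step after

$$
\sum_{k}J_k\,\mathbf 1[\sigma_k=I]>\theta .
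\tag{3}
$$

There are two non-trivial transitions and no state is skipped, so the conjectured cost is $O(Nt^3)$.

Call an instance *simple* if all $\lambda,\alpha,\beta$ are time-independent and lie in $\{0,1\}$, all $J_k$ lie in $\{1,2,3\}$, and every node except the hub has degree at most three. Its only randomness is in the initial condition. Let $F$ be the probability that the hub is ignorant at time $t$.

**Theorem 2.**

*(a) There is an absolute constant $\varepsilon>0$ such that, for every $d\ge18$ and all large $t$, some simple instance with $O(t^3)$ nodes and hub degree at most $d$ has the following property. Every sum-product scheme and every bracketed scheme for $F$ needs $\Omega(t^{\varepsilon d})$ operations.*

*(b) Suppose that there is a constant $\gamma$ such that, for every $d$, some algorithm computes $F$ in time $O((Nt)^\gamma)$ on simple instances with hub degree at most $d$ and initial probabilities of $O(\log N)$ bits. Then there is a constant $\gamma'$ such that, for every $\ell$, the $\ell$-cliques of an $n$-vertex graph can be counted in time $O(n^{\gamma'})$.*

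The conclusion of (b) is the non-uniform form of $\mathrm{FPT}=\#\mathrm W[1]$; see [13].

The mechanism is the following. Each neighbor of the hub spreads the rumor during an interval whose two ends are correlated, so it carries a matrix indexed by two times. The threshold compares the end of one interval with the beginnings of others, and thereby connects these matrices into a network. That network can be an expander although the contact graph is a tree.

The proof is in Appendix C. It uses the parse-tree method of Jerrum and Snir [14] and the rank method of Nisan [15], which was applied to tensor networks in [16].

## V. Unidirectional models with an arbitrary number of states

### A. Size of the messages

**Theorem 3.** *Let $M\ge2$. Every edge admits an exact message of size $O(t^{2M-1})$. Conversely, for all large $t$ there is a tree of maximum degree three, with $O(t^{2M})$ nodes and time-independent rules, containing an edge on which every exact message has size $\Omega(t^{2M-1})$.*

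Thus no continuous choice of dynamic variables, linear or not, reduces the worst-case number of variables on an edge below the order $t^{2M-1}$.

In the construction, nodes draw their own flipping times at random and jump to the final state if their neighbors fall out of step. Conditionally on survival, one trajectory is carried by the even nodes and another by the odd nodes. Each holds $M-1$ free times, and the final jump supplies one more. Details are in Appendices D and E. Dimension bounds for real-valued communication go back to Abelson [17].

### B. Number of operations

Define

$$
b_d=1+\frac{\lceil d/3\rceil\,\lfloor 2d/3\rfloor}{d-1}>1+\frac{2d}9 .
$$

**Theorem 4.** *Let $M\ge d\ge3$, and let $\nu$ be the largest multiple of $d-1$ smaller than $M$. For all large $t$ there is a tree of maximum degree $d$, with $O(t^3)$ nodes and time-independent rules, and a marginal at time $t$ for which*

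*(a) every sum-product scheme needs $\Omega(t^{c_d\nu})$ operations;*

*(b) every bracketed scheme needs $\Omega(t^{b_d\nu})$ operations.*

By Theorems 1 and 4, the optimal sum-product exponent per node lies between $c_d(M-d+1)-3$ and $c_dM$. It therefore equals $c_dM+O_d(1)$. The coefficients of $M$ compare as follows.

| Maximum degree $d$ | 3 | 4 | 5 | 6 | large |
|---|---|---|---|---|---|
| Conjecture of [1] | 2 | 2 | 2 | 2 | 2 |
| Bracketed lower bound $b_d$ | 2 | 7/3 | 5/2 | 13/5 | $\sim2d/9$ |
| Sum-product optimum $c_d$ | 5/2 | 8/3 | 3 | 16/5 | $\sim d/4$ |
| Direct summation of (1) | 4 | 5 | 6 | 7 | $\sim d$ |

The proof is in Appendix F. Its counting step adapts the treewidth bound of Komarath, Pandey and Rahul [18] and the separator count for complete graphs [12]. The new step is to obtain the required polynomial from one marginal of a small tree.

## VI. Conclusion

For general unidirectional rules, $t^{2M-1}$ measures the information that must cross an edge. The cost of combining this information at a node is larger, and for sum-product computations we have found its exponent at every degree, up to a term independent of $M$.

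We do not claim that $c_d$ is optimal for unrestricted algorithms. Cancellations can beat combinatorial exponents, as the recent hyperclique algorithms show [19], and our only running-time result for such algorithms is Theorem 2(b). The bounds also concern exact marginals in the worst case: sampling still gives any fixed additive accuracy cheaply. It would be interesting to know whether the degree enters the exponent when all nodes follow the same symmetric rule.

## Appendix A: Derivation of the general equations

**Factorization.** Fix $i$ and $\tau^i$, and let $L=\lceil\log_2(t+2)\rceil$. Then

$$
W_i=P_i^0\prod_{0\le s<2^L}g_s(\sigma^s_{\partial i}),
$$

where $g_s$ is the relevant transition probability for $s<t$, and $g_s=1$ otherwise. Precompute $\prod_{s\in J}g_s(\sigma)$ for every dyadic interval $J$ and every state vector $\sigma$. This takes $O(t)$ multiplications.

Form the prefix tree of the $L$-bit strings $\tau^k_a$, and label each leaf by the pairs $(k,a)$ that end there. The shape $\Gamma$ is this labeled tree with the bits erased on edges that leave one-child vertices. It is determined by the sorted order of the strings and the common prefix lengths of consecutive strings. There are thus $O(L^{dM-1})$ shapes. We keep those with $\tau^k_1\le\dots\le\tau^k_M$ for all $k$, and give weight zero to times above $t+1$.

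The tuples of a given shape correspond bijectively to the values $y$ of the erased bits. Let $Y_k$ be the set of erased bits on the $M$ paths of neighbor $k$, so that $|Y_k|\le ML$.

The time axis is partitioned into the leaves and, for each one-child vertex $u$, the dyadic interval $J_u$ of its missing child. No neighbor flips in $J_u$. The shape determines which flips outside the subtree of $u$ precede $J_u$, and the bit at $u$ determines whether those inside it do. The position of $J_u$ is fixed by the bits from the root up to and including the one at $u$.

Hence $\prod_{s\in J_u}g_s(\sigma^s_{\partial i})$ depends only on bits in $Y_k$, for any $k$ with a label below $u$. The same holds for the factor at a leaf. Assigning each factor to one such $k$, and $P_i^0$ to $j$, gives (2). The tables $W^k_\Gamma$ are built in $O(L2^{ML})$ operations.

**Lemma A.** *Let $Y_1,\dots,Y_d$ be sets of size at most $n$, such that each element of their union lies in at least two of them. They can be renumbered so that all the sets*

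$$
B_s=Y_s\cup\Big(\bigcup_{k<s}Y_k\cap\bigcup_{k>s}Y_k\Big)
$$

*have size at most $(c_d-1)n$.*

*Proof.* The claim is trivial if the union has at most $n$ elements. Otherwise enlarge each set to size $n$ within the union, which can only enlarge the $B_s$.

For each element, draw a cycle through the indices of the sets that contain it, with weight $1/2$ per edge. If there are only two such sets, use two parallel edges. This gives a loopless graph on $d$ vertices in which every weighted degree is $n$. The mean weight per pair of vertices is $n/(d-1)$.

Deleting a vertex of minimum degree from a graph on $\ell\ge3$ vertices retains at least a fraction $1-2/\ell$ of the weight, and exactly this fraction of the pairs. Delete such vertices repeatedly, and number them in reverse order. The weight $e_\ell$ inside $\{1,\dots,\ell\}$ then satisfies $e_\ell\ge\binom\ell2 n/(d-1)$.

The weight between $\{1,\dots,\ell\}$ and $\{\ell+2,\dots,d\}$ is therefore

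$$
\ell n-e_\ell-e_{\ell+1}\le \frac{\ell(d-1-\ell)}{d-1}\,n\le(c_d-2)n .
$$

The cycle of an element of $B_{\ell+1}\setminus Y_{\ell+1}$ avoids $\ell+1$ and visits both sides, so it contributes at least $1$ to this weight. Adding $|Y_{\ell+1}|=n$ proves the claim. ∎

**Proof of Theorem 1.** For each $k\ne j$, multiply $W_\Gamma^k$ by the incoming message and sum out the bits that belong only to $Y_k$. Apply Lemma A to the shared bits with $n=ML$, adding empty sets if the degree is below $d$.

Multiply the tables that precede $j$ in increasing order, summing out each bit once no later set contains it. Treat the tables that follow $j$ symmetrically, in decreasing order. Multiply the two results and sum out the bits not in $Y_j$. The step at position $s$ involves only bits of $B_s$, so it costs $O(t^{(c_d-1)M})$. Finally multiply by $W^j_\Gamma$ and add the result to the outgoing message.

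Summing over $\tau^i$ and $\Gamma$ gives $O(t^{c_dM}L^{dM})$ operations per message. Two sweeps of the tree give all messages. The law of $\tau^i$ is

$$
\sum_{\tau^j}m^{i\to j}(\tau^i\mid\tau^j)\,m^{j\to i}(\tau^j\mid\tau^i),
$$

and all marginals at $i$ follow in $O(t^{2M})$ operations. ∎

## Appendix B: Properties of the two classes of schemes

Suppose that certain nodes start in one of two states, with probabilities $p_\ell$ and $1-p_\ell$, and that all other parameters are fixed. A marginal is then a polynomial $F(p)$. Let $F_{\rm low}$ be its nonzero homogeneous part of lowest degree.

**Property 1.** *A sum-product scheme for $F$ yields one for $F_{\rm low}$ that is no longer and uses only $p$ and positive constants.*

Indeed, the scheme computes a polynomial $G(p,\bar p)$ with non-negative coefficients such that $G(p,1-p)=F(p)$. The lowest parts of $G(p,1-p)$ and $G(p,1)$ coincide. Set $\bar p=1$ and remove the intermediate values that vanish identically. At each addition of two polynomials with different lowest degrees, keep only the one with the smaller. Since nothing cancels, the new scheme computes $F_{\rm low}$.

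A *parse tree* is obtained by unfolding a scheme from its output, keeping both arguments of each product and one argument of each sum. The monomials of the output are exactly those of its parse trees. This gives the next property.

**Property 2.** *If an intermediate value occurs in two parse trees, substituting its subtree from one into the other gives a monomial of the output. Suppose also that the variables are divided into groups, and each output monomial contains exactly one variable per group. Then the two subtrees involve the same groups.*

**Property 3.** *Let $\mathcal S$ be the set of neighbors below a vertex of a bracketed scheme. Form a matrix of values of $F$ whose rows are parameter choices in the branches of $\mathcal S$, and whose columns are choices in the other branches. The list at this vertex is at least as long as the rank of the matrix.*

This holds because $F$ is linear in that list, with coefficients depending only on the other branches.

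We also use the following fact. In a rooted binary tree with at least two marked leaves, some vertex has between one third and two thirds of them below it. To find it, descend to the heavier child until the fraction is at most $2/3$.

## Appendix C: Derivation of the bounds for the rumor spreading model

**Branches.** A *copy edge* has $\lambda=\beta=1$ in the direction of the hub. All probabilities that are not specified vanish, and nodes start in $S$ unless stated otherwise. If the children of a node along copy edges spread during intervals $[a_c,b_c)$, the node spreads during $[\min a_c+1,\min b_c+1)$.

A *source* for $[a,b)$ is a seed joined to the root of its branch by a path of $a$ copy edges. It is *on*, meaning initially in $I$, with a variable probability. A second path, of length $b-a$, leads to the seed from a node that surely starts in $I$. Its last edge has $\alpha=1$ and the others have $\lambda=1$, so a seed that is on turns to $R$ at time $b-a$. If this source acts alone, the root spreads exactly during $[a,b)$.

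Up to $n^2+1$ sources can share a root through a binary tree of copy edges of depth at most $t_0=O(\log n)$, provided that each has $a\ge t_0$. The edges of this tree count towards the path lengths $a$. All degrees are at most three.

**The hub.** Let $H$ be a bipartite graph with degrees between one and three. Its vertex set is $V=A\cup B$, numbered from $1$ with $A$ first, and its edge set is $E$. For $\xi\in[n]=\{1,\dots,n\}$ put

$$
T(v,\xi)=t_0+(v-1)n+\xi,\qquad t_1=t_0+|V|n+1 .
$$

We call $T(v,1),\dots,T(v,n)$ the *window* of $v$. Give the hub the following $d'=|V|+|E|$ random branches.

| Branch | Coupling | Intervals of its sources | Probabilities |
|---|---|---|---|
| $u\in A$ | $\deg u$ | $[t_0,T(u,\xi))$ | $p_u(\xi)$ |
| $uv\in E$, with $u\in A$ | $1$ | $[T(u,\xi),T(v,\xi'))$ | $p_{uv}(\xi,\xi')$ |
| $v\in B$ | $\deg v$ | $[T(v,\xi),t_1)$ | $p_v(\xi)$ |

Each branch also has a default source for $[t_1,\infty)$, which is always on and never stifled. It does not affect the root if another source of the branch is on. Below, "source" refers to the non-default ones.

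For each $u\in A$, add one more neighbor, with coupling $\deg u$, that spreads during $[t_1,\infty)$. Set $\theta=|E|$ and take $t>t_1$. The tree has $O(n^3)$ nodes, and $n$ can be chosen proportional to $t$.

If some random branch has no source on, the sum (3) exceeds $\theta$ at time $t_1$. Suppose now that each has exactly one, with labels $x_u$, $(\xi_{uv},\xi'_{uv})$ and $x_v$.

In the window of a vertex $w$, every other vertex on the same side of $H$ contributes exactly its degree to (3). It does so either through its own branch or through its edges. Therefore $\theta$ is exceeded in this window exactly when the interval of $w$ overlaps that of an incident edge. Outside the windows, $\theta$ is never exceeded. So the hub stays ignorant if and only if

$$
x_u\le\xi_{uv}\quad\text{and}\quad \xi'_{uv}\le x_v\qquad\text{for all }uv\in E .
\tag{C1}
$$

Consequently

$$
F_{\rm low}(p)=\sum_{x\in[n]^V}\ \prod_{w\in V}p_w(x_w)\prod_{uv\in E}\ \sum_{\xi\ge x_u,\ \xi'\le x_v}p_{uv}(\xi,\xi').
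\tag{C2}
$$

**Proof of Theorem 2(a).** We use the following result of Alon [20, Theorem 2.3]. There is $\alpha_0>0$ such that, for every $h\ge3$, some cubic bipartite graph on $2h$ vertices has at least $\alpha_0|X|$ edges leaving every set $X$ of at most $h$ vertices. Take this graph as $H$, with $h=\lfloor d/6\rfloor$. The hub has degree $6h$, and $d'=5h$.

Let $\mathcal S\subset V\cup E$ contain between one third and two thirds of the random branches. Let $\partial\mathcal S$ be the set of vertices that $\mathcal S$ separates from one of their incident edges. An edge in $\mathcal S$ has an endpoint in $\mathcal S$ or in $\partial \mathcal S$, so

$$
5h/3\le|\mathcal S|\le4|V\cap\mathcal S|+3|\partial\mathcal S| .
$$

The same holds for the complement. If $|\partial\mathcal S|<h/3$, both sides thus contain at least $h/6$ vertices. At least $\alpha_0h/6$ edges then join them, and each has an endpoint in $\partial\mathcal S$. In all cases

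$$
|\partial\mathcal S|\ge\delta h,\qquad \delta=\min(1/3,\ \alpha_0/18).
$$

For $x\in[n]^V$, the *tight* configuration has labels $x_w$ and $(x_u,x_v)$, and it satisfies (C1). Let $(x|x')$ be the configuration that follows the tight configuration of $x$ on $\mathcal S$ and that of $x'$ elsewhere. If $(x|x')$ satisfies (C1), then each $w\in\partial\mathcal S$ obeys an inequality between $x_w$ and $x'_w$ whose direction depends only on $w$ and $\mathcal S$.

For a bracketed scheme, take $\mathcal S$ from a balanced vertex of the bracketing. Restrict $x$ and $x'$ to equal $1$ outside $\partial\mathcal S$, and set the source probabilities to $0$ or $1$ according to $(x|x')$. The resulting matrix of values of $F$ is triangular in a suitable order, with unit diagonal. Property 3 gives a list of length at least $n^{\delta h}$.

For a sum-product scheme, apply Property 1. For each $x$, choose a parse tree of its tight monomial, and in it an intermediate value with a balanced set $\mathcal S$ of branches below. Suppose $x$ and $x'$ choose the same value. By Property 2 they have the same $\mathcal S$, and both $(x|x')$ and $(x'|x)$ satisfy (C1). Hence $x=x'$ on $\partial\mathcal S$. Each value is thus chosen by at most a fraction $n^{-\delta h}$ of all $x$, so there are at least $n^{\delta h}$ values. ∎

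**Proof of Theorem 2(b).** Counting ordered $\ell$-cliques means counting assignments of $\ell$ variables in $[n]$ under pairwise adjacency constraints. Replace each variable by a path of $\ell-1$ copies joined by equality constraints, and let each copy take one adjacency constraint. Then subdivide every edge with one more copy of an endpoint. The count becomes

$$
\sum_x\prod_{uv\in E}\rho_{uv}(x_u,x_v),
$$

where the $\rho_{uv}$ are $0/1$ matrices and $H$ is a bipartite graph of maximum degree at most three that depends only on $\ell$.

Extend $\rho_{uv}$ by zero outside $[n]^2$. By telescoping in (C2), the count equals $F_{\rm low}(P)$, where $P_w=1$ and

$$
P_{uv}(\xi,\xi')=\rho_{uv}(\xi,\xi')-\rho_{uv}(\xi+1,\xi')-\rho_{uv}(\xi,\xi'-1)+\rho_{uv}(\xi+1,\xi'-1).
$$

Split each $P_{uv}$ into its positive and negative parts. By multilinearity, it suffices to evaluate $F_{\rm low}$ at $2^{|E|}$ points $P$ with entries in $\{0,1,2\}$.

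Let $\Sigma$ be the sum of the entries of such a point, and put $p=\eta P$. The probability that more than $d'$ sources are on is at most $(\eta\Sigma)^{d'+1}$. The factors $1-p$ change each remaining term by a relative amount of at most $\eta\Sigma$. Since $F_{\rm low}(P)\le\Sigma^{d'}$,

$$
\big|\eta^{-d'}F(\eta P)-F_{\rm low}(P)\big|\le2\eta\,\Sigma^{d'+1}.
$$

Take for $\eta$ the largest power of $1/2$ below $\Sigma^{-d'-1}/8$, which has $O(\log n)$ bits. Rounding then recovers the integer $F_{\rm low}(P)$. Since $Nt=O(n^4)$, the exponent of the total running time does not depend on $\ell$. ∎

## Appendix D: Construction of trees that carry two trajectories

We use the states $0,\dots,\nu$ and a final state $\dagger=\nu+1\le M$, called *dead*.

**Clocks.** A *timer* is a path along which state $1$ advances one node per step. Its last node fires at a prescribed time.

A *clock* enters the states $1,\dots,\ell$ at prescribed times $\ell\le s_1<\dots<s_\ell$, regardless of the rest of the tree. It is built recursively. Its root copies, with unit delay, a clock for $s_1-1,\dots,s_{\ell-1}-1$. It enters state $\ell$ one step after a timer fires at $s_\ell-1$. A clock has $O(s_\ell)$ nodes, and its degrees are at most three once it is attached.

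**Data.** Let $U=\{1,\dots,|U|\}$ be a fixed set of variables with values in $[n]$. It is covered by sets $X_0,X_1,\dots,X_d$ of size $\nu$, with $X_0$ disjoint from the others. The *level* of $v$ in $X_k$ is its rank in that set.

For each $k\ge1$, let $\mathcal E_k$ be a family of subsets of $X_0\cup X_k$, called *scopes*, that cover this set. Scopes from different families are regarded as distinct.

**The tree.** A hub has $d$ branches. Branch $k$ begins with a binary tree of AND nodes. Below it hangs one binary tree of OR nodes for each $e\in\mathcal E_k$. The leaves of the latter are *testers* $(e,\xi)$, one for each $\xi\in[n]^e$.

Insert one-child OR nodes so that all testers are at the same even distance $D=O(\log n)$ from the hub. The *parent* of a node is its neighbor towards the hub. Put

$$
t_0=D+M,\qquad T(v,\xi)=t_0+(v-1)n+\xi,\qquad t_1=t_0+|U|n .
$$

For $x\in[n]^U$ and $0\le k\le d$, let $\tau^k(x)$ be the trajectory that starts at $0$, reaches the level of each $v\in X_k$ at time $T(v,x_v)$, and then stays at $\nu$.

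Attach two clocks to each tester $(e,\xi)$ of branch $k$. They follow $\tau^0(\bar\xi)$ and $\tau^k(\bar\xi)$, where $\bar\xi$ is any extension of $\xi$ to $U$. If all scopes have at most $\rho$ elements, the tree has $O(n^{\rho+1})$ nodes.

**Rules.** The hub and the AND and OR nodes start at $0$. A tester starts at $0$ ("on") with probability $p_e(\xi)$, and is otherwise dead.

Each of these nodes dies one step after its *alarm* holds. Without an alarm, it advances by one state with probability $1/2$ if it is below $\nu$, and otherwise stays where it is. The alarms are as follows.

- **Hub:** a neighbor is dead, or for some $v\in X_k\cap X_l$ exactly one of the neighbors $k,l$ has reached its level of $v$.
- **AND node:** a child is dead, or the state of a child differs from that of the node's parent.
- **OR node:** all children are dead, or the state of a living child differs from that of the node's parent.
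- **Tester:** for some $v\in e\cap X_0$, exactly one of the tester and its first clock has reached the level of $v$. Alternatively, for some $v\in e\cap X_k$, the same holds for its parent and its second clock.

These rules are unidirectional and time-independent. Let $F$ be the probability that the hub is in state $\nu$ at time $t\ge t_1+D+1$. Let $\kappa_Z$ be this probability given that the set of testers that are on is $Z$. For $x\in[n]^U$, let $Z_x$ consist of the testers $(e,x|_e)$, one for each scope.

**Lemma D.** *If the hub can be alive at time $t$ given $Z$, then $Z\supseteq Z_x$ for some $x$. Conversely, $\kappa_{Z_x}>0$ for every $x$.*

*Proof.* Suppose the hub is alive at time $t$. A node at distance $h$ that is alive at time $t-h$ had no earlier alarm. If it is the hub or an AND node, all its children are alive at time $t-h-1$, and we mark them. If it is an OR node, at least one is, and we mark one.

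Starting from the hub, this marks one tester per scope. All marked nodes are alive and free of alarms during $[0,t_1]$. In particular, the marked testers are on.

On this time interval, each marked node at distance at least two has the same trajectory as its grandparent. So a marked tester follows the hub, and its parent follows the root of the branch. The tester $(e,\xi)$ then forces the flipping time of each $v\in e$, at the hub or at that root, to be $T(v,\xi_v)$. The hub's test makes these times agree between branches. The marked testers are therefore restrictions of a single assignment $x$.

Now let $Z=Z_x$. Call the testers in $Z$ and their ancestors *active*. Consider the following history.

- Active nodes at even distance follow $\tau^0(x)$.
- Active nodes at odd distance in branch $k$ follow $\tau^k(x)$.
- Each inactive OR node at distance $h$ stays at $0$ until it dies, at time $D-h$.

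Inactive nodes are dead before any active node moves, so no active node ever has an alarm. This history obeys the rules and has positive probability. ∎

It follows that

$$
F_{\rm low}(p)=\sum_{x\in[n]^U}\kappa_{Z_x}\prod_e p_e(x|_e),\qquad \kappa_{Z_x}>0 .
\tag{D1}
$$

## Appendix E: Derivation of the message size

**Upper bound.** The side of $i$ enters the law of the other side only through $\sum_{\tau^i}W_j\,m^{i\to j}(\tau^i\mid\tau^j)$.

Suppose $j$ reaches state $M$ at time $s\le t$. Then $W_j$ depends only on the states of $i$ before time $s$. By causality, their law is unchanged if $\tau^j$ is replaced by a trajectory that agrees with it before $s$ and never reaches $M$. The entries with $\tau^j_M=t+1$ therefore suffice. There are $O(t^{2M-1})$ of them, and they are polynomials in the parameters.

**Lower bound.** In Appendix D take $\nu=M-1$, two branches, and $X_1=X_2$. Give each branch the single scope $U$, so that $|U|=2M-2$. Put $t_2=t_1+D+1$, and make two changes.

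1. Testers are indexed by $(x,z)\in[n]^U\times[n]$. The first clock makes a last transition, to $\dagger$, at time $t_2+z$. This also raises the tester's alarm.
2. The hub has a third neighbor, a timer that fires at $t_2$. Once it has fired, the hub's only alarm is that the two branch roots are in different states.

Take $t\ge t_2+n+D+1$, with $n$ proportional to $t$. The tree has maximum degree three and $O(t^{2M})$ nodes.

Up to time $t_2$ the dynamics is that of Appendix D, and the extra index does not affect the proof of Lemma D. Thus the hub dies if a branch has no tester on.

Suppose that exactly $(x,z)$ and $(x',z')$ are on, one in each branch. Survival of the hub requires $x=x'$. In any surviving history, at time $t_1$ the active nodes are in state $\nu$ and the inactive OR nodes are dead. The evolution is deterministic from then on: the testers die at times $t_2+z+1$ and $t_2+z'+1$, and death moves towards the hub one node per step.

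If $z\ne z'$, one root dies first and the hub dies by time $t$. If $z=z'$, the roots die together and the hub stays in state $\nu$. With the second half of Lemma D, the hub ends in state $\nu$ with positive probability exactly when $(x,z)=(x',z')$.

Cut the edge between the first branch and the hub. Let $q^{(\ell)}$ switch on only the tester $\ell$ of the second branch. Then

$$
F(p,q^{(\ell)})=\kappa_\ell\,p_\ell+O(|p|^2),\qquad\kappa_\ell>0 .
$$

By the inverse function theorem, the polynomial map $p\mapsto\big(F(p,q^{(\ell)})\big)_\ell$ is injective on a small open cube $(0,\eta)^{n^{2M-1}}$. It factors through any exact message $\mu$, so $\mu$ is a continuous injection of this cube into $\mathbb R^Q$. Invariance of domain gives $Q\ge n^{2M-1}$, which proves Theorem 3. ∎

## Appendix F: Derivation of the bounds on the number of operations

Write $\nu=r(d-1)$. Let $U$ be the disjoint union of $X_0$, of size $\nu$, and of sets $U_{kl}=U_{lk}$ of size $r$, one for each pair of branches. Put $X_k=\bigcup_{l\ne k}U_{kl}$, and let $\mathcal E_k$ consist of all pairs in $X_0\cup X_k$. The tree of Appendix D has $O(n^3)$ nodes, and we take $n$ proportional to $t$.

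**Proof of Theorem 4(a).** By Property 1, we may consider a scheme for (D1). For each $x$, choose a parse tree of its monomial. After deleting constant subtrees and suppressing one-child vertices, it is a binary tree. Its leaves are the scopes and its inner vertices are products.

For $v\in U$, let $\mathcal T_v$ be the smallest subtree containing the leaves whose scopes contain $v$. For fixed $k$, the subtrees with $v\in X_0\cup X_k$ intersect pairwise. By the Helly property of subtrees, they have a common vertex $z_k$.

Choose a vertex $z$ such that each component left by its removal contains at most $d/2$ of $z_1,\dots,z_d$, counted with multiplicity. If two components contain exactly $d/2$ each, move $z$ towards one of these groups until it meets a member or the group splits. The at most three components now contain $a_1\ge a_2\ge a_3\ge 0$ of the $z_k$, where

$$
a_1\le\lfloor d/2\rfloor,\qquad a_2\le\lfloor (d-1)/2\rfloor,\qquad a_1+a_2+a_3\le d .
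$$

By convexity, $\sum_i\binom{a_i}2$ is largest at $(\lfloor d/2\rfloor,\lfloor (d-1)/2\rfloor,1)$. So the number of pairs $k<l$ for which $z$ lies on the path from $z_k$ to $z_l$ is

$$
\binom d2-\sum_i\binom{a_i}2\ \ge\ d-1+\lfloor (d-1)^2/4\rfloor=(c_d-1)(d-1).
$$

For each such pair, $z$ belongs to $\mathcal T_v$ for all $v\in X_0\cup U_{kl}$. Hence $z$ lies in at least $\nu+r(c_d-1)(d-1)=c_d\nu$ of the subtrees. A leaf lies in only two, so $z$ is a product. We *charge* $x$ to this multiplication.

Divide the scopes into three classes: below the left argument of $z$, below its right argument, and elsewhere. Each variable $v$ with $z\in\mathcal T_v$ occurs in at least two classes.

Let $x'$ be charged to the same multiplication. By Property 2, replacing the left subtree for $x$ by that for $x'$ gives a monomial of (D1), which comes from a single assignment. So $x$ and $x'$ agree on every variable that occurs in the left class and in another one. The same holds for the right class.

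Thus $x$ determines $x'$ on at least $c_d\nu$ variables. At most $n^{|U|-c_d\nu}$ of the $n^{|U|}$ assignments are charged to any one multiplication, so there are at least $n^{c_d\nu}$ multiplications. ∎

**Proof of Theorem 4(b).** Take a vertex of the bracketing with $d/3\le|\mathcal S|\le2d/3$. The variables common to the two sides are those of $X_0$ and of the sets $U_{kl}$ with $k\in\mathcal S$ and $l\notin\mathcal S$. Their number is

$$
\nu+r|\mathcal S|(d-|\mathcal S|)\ge b_d\nu .
$$

Let $x$ and $x'$ range over the assignments that equal $1$ on all other variables. Switch on exactly the testers of $Z_x$ in the branches of $\mathcal S$, and those of $Z_{x'}$ in the other branches. By Lemma D, the marginal is positive if $x=x'$ and zero otherwise. The matrix of these values has rank at least $n^{b_d\nu}$, and Property 3 concludes the proof. ∎
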